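\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\vv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gm}{\Gamma_{\rm mon}}
\newcommand{\Gv}{\Gamma_{\rm var}}
\newcommand{\Gc}{\Gamma_{\rm cvx}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Sharp stepsizes for three-operator splitting\\ with a stale forward step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone inclusions with two maximal monotone operators and one $\beta$-cocoercive operator. The splitting method of Wang, Xia and Cai, which contains the Douglas--Rachford, reflected forward-backward and forward-reflected-backward methods, takes its forward step at a point left over from the previous iteration. How much older may this point be, and can the answer be read off from the two-operator special cases? For a further delay $\tau$ and a relaxation parameter $\lambda$ with $\lambda\tau\ge12$, we prove that the exact stepsize threshold is $2\beta(2-\lambda)/(\lambda(\tau+1)-1)^2$, which is $2\beta/\tau^2$ for $\lambda=1$. For convex minimization the special cases are misleading. Both reflected methods tolerate stepsizes of order $\beta/\tau$, but the three-operator threshold is asymptotic to $\kappa_*\beta(2-\lambda)/(\lambda\tau)^2$, with the sharp constant $\kappa_*=7.79\ldots$. We also treat variable delays, and show that with $\lambda=1/(\tau+1)$ the stepsize need not depend on the delay. All the matching counterexamples are planar.
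\end{abstract}

\section{Introduction}
In a real Hilbert space $\HH$, consider the inclusion
\begin{equation}\label{P}
0\in Ax+Bx+Cx,
\end{equation}
where $A$ and $C$ are maximal monotone and $B$ is $\beta$-cocoercive. A solution is always assumed to exist. We speak of the \emph{convex case} when $C=\partial f$, $A=\partial g$ and $B=\nabla h$ for proper lower semicontinuous convex functions $f,g,h$. Wang, Xia and Cai \cite{WXC} proposed the iteration
\begin{equation}\label{WXC}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}),
\end{cases}
\end{equation}
and proved its weak convergence for $0<\lambda<2$ and $0<\gamma<2\beta\lambda(2-\lambda)/(8-3\lambda)$. For $\lambda=1$ it becomes the Douglas--Rachford method if $B=0$, the reflected forward-backward method (RFB) \cite{CV} if $A=0$, and the forward-reflected-backward method (FRB) \cite{MT} if $C=0$. Other three-operator extensions of the reflected methods appear in \cite{RT,RV}, and sharpness of their two-operator stepsizes is studied in \cite{Sh}.

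The Davis--Yin method \cite{DY} evaluates $B$ at the new point $x^{k+1}$, whereas \eqref{WXC} uses the old point $y^k$. One would like to use still older values when $B$ is expensive, so as to compute it in the background or refresh it only occasionally. For gradient, projected gradient and proximal gradient methods, a delay $\tau$ is known to be compatible with stepsizes of order $\beta/\tau$ \cite{ASS,BT,FJ}. ARock \cite{ARock} allows a relaxation of order $1/\tau$ when a whole nonexpansive map is evaluated at old data, and asynchronous projective splitting \cite{CE} absorbs delays by data-dependent projection steps. On the negative side, the classical momentum methods lose their acceleration under delay \cite{DREAM}. These results do not cover a Douglas--Rachford loop with current resolvents and an old forward term.

In \cite[Remark 3.1]{WXC}, the stepsize restriction of \eqref{WXC} is explained as inherited from RFB and FRB. This suggests our question: \emph{if $By^k$ is replaced by $By^{k-\tau}$, which stepsizes remain admissible, and is the restriction inherited from the two-operator cases?} For $\lambda=1$ our answers are the following.
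\begin{itemize}
\item For monotone inclusions and $\tau\ge12$, the threshold is exactly $2\beta/\tau^2$. It is inherited, since $A=0$ already forces it (Theorem~\ref{t:mon}).
\item In the convex case it is not inherited, even in order of magnitude. Delayed RFB and FRB converge for $\gamma<\beta/(2\tau+2)$ (Proposition~\ref{p:faces}), while the three-operator threshold is $(7.79\ldots+o(1))\beta/\tau^2$ (Theorem~\ref{t:cvx}).
\end{itemize}
The loss in the convex case is a resonance. For two nearly parallel lines, the Douglas--Rachford iterates spiral with very weak damping \cite{BBNPW}, and a gradient that arrives almost half a turn late drives the spiral outward. Our convergence proofs use the multipliers of Zames--Falb \cite{ZF} and Willems--Brockett \cite{WB}, and a continuation argument modelled on that of Megretski and Rantzer \cite{MR}. Such tools were applied to optimization algorithms in \cite{LRP}. The new ingredient is a choice of multipliers that meets the counterexamples.

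Section~\ref{s2} collects notation and auxiliary facts. Section~\ref{s3} states the delayed algorithm and determines its stepsizes. Section~\ref{s4} solves the two test problems that show sharpness, and Section~\ref{s5} discusses what remains undecided.

\section{Notations and preliminary results}\label{s2}
We write $J_A=({\rm Id}+A)^{-1}$ and $R_A=2J_A-{\rm Id}$. Both maps are nonexpansive when $A$ is maximal monotone. We use the following standard facts.
\begin{lemma}\label{l:std}
{\rm 1. \cite[Lemma 2.47]{BC}} If $\|z^k-z\|$ converges for each $z$ in a nonempty set $Z$ that contains all weak sequential cluster points of $(z^k)$, then $(z^k)$ converges weakly to a point of $Z$.

{\rm 2. \cite[Proposition 20.37, Corollary 25.5]{BC}} The graph of a maximal monotone operator is sequentially weak--strong closed. A sum of two maximal monotone operators, one of which has full domain, is maximal monotone.

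{\rm 3. \cite[Theorem 18.15]{BC}} If $h$ is convex and $\nabla h$ is $\sigma$-cocoercive, then $h^*-\frac\sigma2\|\cdot\|^2$ is convex.

{\rm 4. \cite{Mo}} A convex combination of proximal operators is a proximal operator.
\end{lemma}

For $\theta\in[-\pi,\pi]$, put $\zeta=e^{i\theta}$ and $t=|1-\zeta|^2=4\sin^2(\theta/2)$. A \emph{multiplier} is a function
\[
M(\theta)=1+\sum_{j\ne0}m_j(1-\zeta^{-j}),\qquad m_j\ge0,\quad\sum_jm_j<\infty.
\]
It is \emph{symmetric} if $m_j=m_{-j}$ for all $j$. It acts on sequences by $(Mx)^k=x^k+\sum_jm_j(x^k-x^{k-j})$.

\begin{lemma}[cf.\ \cite{WB,ZF}]\label{l:zf}
Let $(x^k,c^k)_{k\in\mathbb Z}$ be a square-summable sequence in the graph of a monotone operator $T$ with $0\in T0$. If $M$ is symmetric, or if $T$ is a subdifferential, then
$\sum_k\ip{c^k}{(Mx)^k}\ge\sum_k\ip{c^k}{x^k}\ge0$.
\end{lemma}
\begin{proof}
In the first case, use $\sum_k\ip{c^k}{2x^k-x^{k-j}-x^{k+j}}=\sum_k\ip{c^k-c^{k-j}}{x^k-x^{k-j}}\ge0$. In the second, let $T=\partial f$ with $f(0)=0$. Then $0\le f(x^k)\le\ip{c^k}{x^k}$, so $(f(x^k))$ is summable, and we may sum $\ip{c^k}{x^k-x^{k-j}}\ge f(x^k)-f(x^{k-j})$ over $k$.
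\end{proof}
If $B$ is $\sigma$-cocoercive and $B0=0$, the lemma applies to the pairs $(y-\sigma By,By)$, which form a monotone set. If $B=\nabla h$, these pairs lie in the graph of $\partial(h^*-\frac\sigma2\|\cdot\|^2)^*$.

Next, suppose that $\alpha_1,\alpha_2,\alpha_3>0$ and $|E_1|^2/\alpha_1+|E_2|^2/\alpha_2\le(1-\varepsilon)^2\alpha_3$ with $0<\varepsilon<1$. By the Cauchy--Schwarz inequality, for all complex $p_1,p_2,p_3$,
\begin{equation}\label{CS}
2\re[\bar p_3(E_1p_1+E_2p_2)]-\sum_j\alpha_j|p_j|^2\le-\varepsilon\sum_j\alpha_j|p_j|^2.
\end{equation}

Finally, let $\varphi_*$ be the unique root of $\varphi\tan\varphi=-2$ in $(\pi/2,\pi)$, and set
\begin{equation}\label{const}
\kappa_*=\frac{\varphi_*^2}{-\cos\varphi_*}=\varphi_*\sqrt{\varphi_*^2+4}=7.79\ldots,\qquad
\eta=\frac2{\varphi_*^2},\qquad\omega=\frac{\eta^2}{1+\sqrt{1+2\eta}}.
\end{equation}
The function $\varphi\sin\varphi+2\cos\varphi$ changes sign between $2.45$ and $2.47$. Hence $0.32<\eta<1/3$, $\omega<\min\{1/20,\eta^2/2\}$ and $4/\kappa_*>0.508$.

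\begin{lemma}\label{l:trig}
For every $\varphi>0$,
\[
R(\varphi):=\frac{|1+i\eta\varphi-(1+\omega\varphi^2)e^{i\varphi}|^2}{(1+\omega\varphi^2)\varphi^2}\le\frac4{\kappa_*}.
\]
\end{lemma}
\begin{proof}
Write $m=1+\omega\varphi^2$ and $E=1+i\eta\varphi-me^{i\varphi}$. At $\varphi_*$ we have $\eta\varphi_*=-\tan\varphi_*$ and $m=\sqrt{1+\eta^2\varphi_*^2}=-1/\cos\varphi_*$. So $E=2$ and $(\log|E|^2)'=\re E'=m'/m+2/\varphi_*$ there. Therefore $R(\varphi_*)=4/\kappa_*$ and $R'(\varphi_*)=0$. With $v=\varphi^2$,
\begin{equation}\label{Rv}
R=\omega+\frac{\eta^2-\omega}{1+\omega v}+2W(v),\quad
W(v)=\frac{1-\cos\varphi}{\varphi^2}-\eta\frac{\sin\varphi}\varphi=\sum_{j\ge0}\frac{1-(2j+2)\eta}{(2j+2)!}(-v)^j.
\end{equation}
For $0\le v\le10$, the series for $W''$ alternates, starts with a negative term, and its terms decrease in modulus from the third on. Keeping its first two terms gives
\[
\frac12\frac{d^2R}{dv^2}\le\omega^2(\eta^2-\omega)-\frac{6\eta-1}{360}+\frac{8\eta-1}{672}
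\le\frac{\eta^6}8+\frac{13-48\eta}{10080}<0.
\]
Concavity proves the claim for $\varphi\le\pi$. The sum of the first two terms of $R$ in \eqref{Rv} decreases in $v$ and equals $2\omega<1/10$ at $v=\varphi_*^2$. Thus, for $\varphi\ge\pi$,
\[
R\le\frac1{10}+\frac4{\varphi^2}+\frac{2\min\{\varphi-\pi,1\}}{3\varphi}\le\frac1{10}+\frac4{\pi^2}<0.508.
\]
For the second inequality it suffices to check $\varphi=\pi$ and $\varphi=\pi+1$, because the middle expression is convex in $1/\varphi$ between these points and decreasing afterwards.
\end{proof}

\section{Algorithm and main theoretical results}\label{s3}
Algorithm~\ref{A} is the method \eqref{WXC} with a forward term that is up to $\tau$ further iterations old.
\begin{algorithm}[H]
\caption{Three-operator splitting with a stale forward step.}\label{A}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\lambda\in(0,2)$, $\gamma>0$, an integer $\tau\ge0$, and $z^0,y^0,\dots,y^{-\tau}\in\HH$.
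\STATE \textbf{For} $k=0,1,\dots$, given a delay $\tau_k\in\{0,\dots,\tau\}$, \textbf{compute}
\begin{align*}
x^{k+1}&=J_{\gamma C}(z^k-\gamma By^{k-\tau_k}),\\
y^{k+1}&=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}&=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{align*}
\end{algorithmic}
\end{algorithm}
We say that the algorithm \emph{converges} if, from every starting point, $x^k$ and $y^k$ converge weakly to the same solution of \eqref{P}. Let $\Gm(\lambda,\tau)$ be the supremum of the $\ell_0\ge0$ such that, with $\tau_k\equiv\tau$, it converges on every problem \eqref{P} whenever $\gamma/\beta<\ell_0$. Define $\Gc$ by restricting to the convex case, and $\Gv$ by allowing all problems and all delay sequences. Then $\Gv\le\Gm\le\Gc$. From now on,
\[
d=\tau+1,\qquad\ell=\gamma/\beta,\qquad\sigma=1/\ell,\qquad s^k=y^k-x^k,\qquad r^k=x^{k+1}-y^{k-\tau_k}.
\]

\begin{remark}\label{r:norm}
As in \cite[Lemma 3.2]{WXC}, the solutions of \eqref{P} are the second components of
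\[
\UU=\{(z,x):x-z\in\gamma Ax,\ z-x\in\gamma(B+C)x\}.
\]
Fix $(z^*,x^*)\in\UU$. Subtract $z^*$ from $z^k$, and $x^*$ from $x^k$ and $y^k$. The result is a run of Algorithm~\ref{A} with stepsize $1$ for the operators $\gamma A(x^*+\cdot)-x^*+z^*$, $\gamma B(x^*+\cdot)-\gamma Bx^*$ and $\gamma C(x^*+\cdot)-z^*+x^*+\gamma Bx^*$. So we may \emph{normalize}: $\gamma=1$, $B$ is $\sigma$-cocoercive, and all three graphs contain $(0,0)$. This preserves the convex case.
\end{remark}

\subsection{Convergence analysis}
We start from the delayed form of \cite[(3.10)]{WXC}. The limit argument also follows that paper.
\begin{lemma}\label{l:en}
Let $(z^*,x^*)\in\UU$ and $e^k=\gamma(By^{k-\tau_k}-Bx^*)$. Then
\begin{equation}\label{en}
\|z^{k+1}-z^*\|^2+\lambda(2-\lambda)\|s^{k+1}\|^2+2\lambda\sigma\|e^k\|^2\le\|z^k-z^*\|^2-2\lambda\ip{e^k}{r^k}.
\end{equation}
If $(s^k)$ and $(r^k)$ are square-summable, then $x^k$ and $y^k$ converge weakly to the same solution.
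\end{lemma}
\begin{proof}
After normalization, monotonicity of $C$ and $A$ gives
\begin{align*}
0&\le\ip{z^k-e^k-x^{k+1}}{x^{k+1}}+\ip{x^{k+1}-z^k-s^{k+1}}{y^{k+1}}\\
&=-\ip{s^{k+1}}{z^k+s^{k+1}}-\ip{e^k}{x^{k+1}}.
\end{align*}
Cocoercivity gives $\ip{e^k}{x^{k+1}}\ge\sigma\|e^k\|^2+\ip{e^k}{r^k}$. Multiplying by $2\lambda$ yields \eqref{en}.

Return to the original variables and assume square summability. Since $-2\ip{e^k}{r^k}\le\sigma\|e^k\|^2+\ell\|r^k\|^2$, \eqref{en} shows that $\|z^k-z^*\|$ converges for each $(z^*,x^*)\in\UU$, and that $e^k\to0$. Hence all iterates are bounded. Put
\[
w^k=z^k-x^{k+1}+\gamma(Bx^{k+1}-By^{k-\tau_k})\in\gamma(B+C)x^{k+1}.
\]
The operator $S(y,w)=(\gamma Ay+w)\times((\gamma(B+C))^{-1}w-y)$ is maximal monotone, and
\[
S(y^{k+1},w^k)\ni\bigl(\gamma(Bx^{k+1}-By^{k-\tau_k})-s^{k+1},\,-s^{k+1}\bigr)\to0.
\]
So each weak sequential cluster point $(z,x)$ of $(z^k,x^{k+1})$ satisfies $0\in S(x,z-x)$, that is, $(z,x)\in\UU$. By Lemma~\ref{l:std}, $z^k$ has a weak limit $\bar z$. The only possible weak cluster point of $(x^k)$ is then $J_{\gamma(B+C)}\bar z$, and $y^k-x^k\to0$.
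\end{proof}

\begin{theorem}\label{t:var}
Algorithm~\ref{A} converges for every delay sequence if $\ell<1/2$ and
\begin{equation}\label{var}
\ell\Bigl(1+\frac{\lambda(\tau+1)}{1-2\ell}\Bigr)^2<2(2-\lambda).
\end{equation}
In particular, if $\tau\ge1$ and $\lambda\le1/(\tau+1)$, it converges for every $\gamma\le\beta/4$.
\end{theorem}
\begin{proof}
Let $j=k-\tau_k$ and $D_k=\|y^{k+1}-y^j\|$. We have
$y^{k+1}=J_{\gamma A}(R_{\gamma C}(z^k-\gamma By^j)-\gamma By^j)$.
If $j\ge1$, comparison with the same formula for $y^j$ gives
\[
D_k\le\|z^k-z^{j-1}\|+2\ell D_{j-1}\le\lambda\sum_{i=j}^k\|s^i\|+2\ell D_{j-1}.
\]
Repeat this until the index is at most $\tau$. Each repetition lowers the index by at most $d$, and each $s^i$ occurs at most once. Thus
\[
D_k\le\lambda\sum_{i=1}^k(2\ell)^{\lfloor(k-i)/d\rfloor}\|s^i\|+(2\ell)^{\lfloor k/d\rfloor}\max_{0\le i\le\tau}D_i.
\]
Put $S_N^2=\sum_{k=1}^{N+1}\|s^k\|^2$ and $\Lambda=1+\lambda d/(1-2\ell)$. Since $\|r^k\|\le D_k+\|s^{k+1}\|$, Young's convolution inequality gives $(\sum_{k=0}^N\|r^k\|^2)^{1/2}\le\Lambda S_N+K$, with $K$ independent of $N$. Sum \eqref{en}, using $-2\ip{e^k}{r^k}\le2\sigma\|e^k\|^2+\ell\|r^k\|^2/2$, to get
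\[
\lambda(2-\lambda)S_N^2\le\|z^0-z^*\|^2+\tfrac{\lambda\ell}2(\Lambda S_N+K)^2.
\]
By \eqref{var}, $(S_N)$ is bounded, and Lemma~\ref{l:en} applies. In the last assertion, the left side of \eqref{var} is at most $9/4$ and the right side is at least $3$.
\end{proof}

For fixed $\lambda$, condition \eqref{var} requires $\ell=O(\tau^{-2})$. The convex two-operator cases do much better, by the classical descent argument for delayed gradients \cite{BT}.
\begin{proposition}\label{p:faces}
In the convex case, let $\lambda=1$ and let $A=0$ or $C=0$. If $\gamma<\beta/(2\tau+2)$, then Algorithm~\ref{A} converges for every delay sequence.
\end{proposition}
\begin{proof}
The function $F=f+g+h$ is bounded below. Put $G^k=\gamma\nabla h(y^{k-\tau_k})$ and take $k\ge\tau+2$.

If $A=0$, then $z^i=x^i$ for $i\ge1$ and $y^i=2x^i-x^{i-1}$ for $i\ge2$. Set $p^k=x^k$ and $\epsilon^k=\gamma\nabla h(x^{k+1})-G^k$. If $C=0$, then $z^k=y^k+G^{k-1}$ and $y^{k+1}=J_{\gamma A}(y^k-2G^k+G^{k-1})$. Set $p^k=y^k$ and $\epsilon^k=(\gamma\nabla h(y^{k+1})-G^k)-(G^k-G^{k-1})$. In both cases, with $\Delta_k=\|p^{k+1}-p^k\|$,
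\[
p^k-p^{k+1}+\epsilon^k\in\gamma\partial F(p^{k+1}),\qquad
\|\epsilon^k\|\le\ell\sum_{i=k-\tau}^k(\Delta_i+\Delta_{i-1}).
\]
Hence $\gamma F(p^{k+1})-\gamma F(p^k)\le-\Delta_k^2+\Delta_k\|\epsilon^k\|$. Summing, and using $2\Delta_k\Delta_i\le\Delta_k^2+\Delta_i^2$ and $2d\ell<1$, gives $\sum\Delta_k^2<\infty$. It follows that $s^{k+1}=z^{k+1}-z^k$ and $r^k$ are square-summable, so Lemma~\ref{l:en} applies.
\end{proof}

\subsection{Sharp stepsizes}
Let $\tau_k\equiv\tau$, and put $\xi=(\zeta-1)/\lambda$. To $(u,y,b)\in\mathbb C^3$ associate
\begin{equation}\label{rel}
s=\xi u,\qquad x=y-s,\qquad a=x-u-s,\qquad c=u-x-\zeta^{-d}b.
\end{equation}
This is the Fourier transform of the normalized iteration, with $u^k=z^{k-1}$, $a^k\in Ay^k$, $b^k=By^k$ and $c^k\in Cx^k$.

\begin{lemma}\label{l:crit}
Let $M_A,M_B,M_C$ be multipliers. Suppose that, for some $\varepsilon>0$, almost every $\theta$, and all $(u,y,b)\in\mathbb C^3$,
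\begin{equation}\label{FDI}
Q:=\re\bigl[M_C\bar cx+M_A\bar ay+M_B\bar b(y-\sigma b)\bigr]\le-\varepsilon(|s|^2+|b|^2).
\end{equation}
Then Algorithm~\ref{A} converges in the convex case. If the multipliers are symmetric, it converges on every problem \eqref{P}.
\end{lemma}
\begin{proof}
Normalize, and put
\[
\vv^k=(z^k,y^k,\dots,y^{k-\tau}),\qquad V=\sup_{k\ge0}\|\vv^k\|,\qquad\mathcal E=\sum_{k\ge1}(\|s^k\|^2+\|b^k\|^2).
\]
The letter $K$ denotes constants depending only on $\lambda,\tau,\sigma,\varepsilon$ and the multipliers. The map $\vv^k\mapsto\vv^{k+1}$ is $K$-Lipschitz and fixes $0$.

\emph{Step 1: it suffices to bound $\mathcal E$.} For $k<d$ we have $\|r^k\|\le K\|\vv^0\|$. For $k\ge d$ and $j=k-\tau$, write $r^k=x^{k+1}-x^j-s^j$. Nonexpansiveness of $J_C$ gives
\[
\|r^k\|\le\lambda\sum_{i=j}^k\|s^i\|+\|b^j\|+\|b^{j-d}\|+\|s^j\|.
\]
Also $\|y^{k+1}\|\le\|z^k\|+\|b^{k-\tau}\|+\|s^{k+1}\|$. Together with \eqref{en}, these bounds yield
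\begin{equation}\label{st1}
V^2+\sum_{k\ge0}\|r^k\|^2\le K(\|\vv^0\|^2+\mathcal E).
\end{equation}
By Lemma~\ref{l:en}, it remains to prove $\mathcal E<\infty$.

\emph{Step 2: an a priori estimate.} Suppose that $(\vv^k)$ is square-summable. For this step, redefine the sequences $u,y,b,s,x,a,c$ to be zero for $k\le0$. Let $s',x',a',c'$ be obtained from $u,y,b$ by the relations \eqref{rel}, with $\zeta$ read as the forward shift. They differ from $s,x,a,c$ only for $0\le k\le d$, and there by at most $K\|\vv^0\|$. Moreover, $s'^k=s^k$ for $k\ge1$. Parseval's identity, applied in each coordinate of an orthonormal basis, turns \eqref{FDI} into
\[
\sum_k\bigl[\ip{c'^k}{(M_Cx')^k}+\ip{a'^k}{(M_Ay)^k}+\ip{b^k}{(M_B(y-\sigma b))^k}\bigr]\le-\varepsilon\mathcal E.
\]
Removing the primes changes the left side by at most $K\|\vv^0\|V$, because the multipliers have summable coefficients. Lemma~\ref{l:zf} now gives $\sum\ip{c^k}{x^k}+\varepsilon\mathcal E\le K\|\vv^0\|V$. In view of \eqref{st1},
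\begin{equation}\label{st2}
\sum_{k\ge1}\ip{c^k}{x^k}+\mathcal E\le K\|\vv^0\|^2.
\end{equation}

\emph{Step 3: continuation.} Fix $0<\varrho<1$, and let $C_\varrho$ be the maximal monotone operator with $R_{C_\varrho}=(1-\varrho)R_C$. Its resolvent is $(1-\varrho)J_C+\varrho\,{\rm Id}/2$, so it is a subdifferential if $C$ is. For $0\le\alpha\le1$, consider the problem $(A,\alpha B,C_\varrho)$, to which Steps 1 and 2 apply with the same constants. Along its trajectories,
\[
4\ip{c^k}{x^k}=\|x^k+c^k\|^2-\|x^k-c^k\|^2\ge\varrho\|z^{k-1}-b^{k-d}\|^2.
\]
So, by \eqref{st2}, every square-summable trajectory satisfies $\sum\|\vv^k\|^2\le K_\varrho\|\vv^0\|^2$, with $K_\varrho$ independent of $\alpha$.

Call $\alpha$ good if all its trajectories are square-summable. The value $0$ is good, since then $\|z^{k+1}\|\le(1-\lambda\varrho/2)\|z^k\|$. If $\alpha$ is good, each of its trajectories has $\|\vv^k\|\le\|\vv^0\|/4$ for some $1\le k\le N:=\lceil16K_\varrho\rceil$. The iteration maps satisfy
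\[
\|T_\alpha\vv-T_{\alpha'}\vv'\|\le K(\|\vv-\vv'\|+|\alpha-\alpha'|\,\|\vv\|).
\]
Hence there is $\delta_0>0$, independent of $\alpha$, such that for $|\alpha'-\alpha|\le\delta_0$ every trajectory of $T_{\alpha'}$ halves its norm within $N$ steps. Such trajectories decay geometrically, so $\alpha'$ is good. After finitely many increments, $\alpha=1$ is good.

Thus \eqref{st2} holds for every trajectory of $(A,B,C_\varrho)$, with $K$ independent of $\varrho$. As $\varrho\to0$, each iterate tends to the corresponding iterate for $(A,B,C)$. Fatou's lemma gives $\mathcal E<\infty$.
\end{proof}

By conjugation, it suffices to verify \eqref{FDI} for almost every $\theta\in(0,\pi]$.

\begin{theorem}\label{t:mon}
The following statements hold.

{\rm 1.} If $\lambda\tau\ge12$, then
\[
\Gm(\lambda,\tau)=\frac{2(2-\lambda)}{(\lambda(\tau+1)-1)^2}.
\]
The threshold is unchanged if one admits only linear problems in $\mathbb R^2$ with $A=0$.

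{\rm 2.} For each fixed $\lambda\in(0,2)$, $\lim_{\tau\to\infty}\tau^2\Gv(\lambda,\tau)=2(2-\lambda)/\lambda^2$.
\end{theorem}
\begin{proof}
1: Divergence above the stated value is Proposition~\ref{p:rot}. Let $\ell$ lie below it, and put
\[
\nu=\frac2\lambda-1,\quad\mu=\nu(1+\nu),\quad n=\tau-\nu,\quad F_j=\frac{|1-\zeta^j|^2}t,\quad\psi=\frac{F_d}{d^2}\in[0,1].
\]
The stepsize condition reads $(d+n)^2/\mu<4\sigma$. The hypothesis $\lambda\tau\ge12$ gives
\begin{equation}\label{hyp}
\tau\ge7,\qquad1+\nu\le\tau/6,\qquad12\mu\le(d^2-1)/3,\qquad d\le2n.
\end{equation}
Choose the symmetric multipliers $M_A=M_B=1$ and
\[
M_C=M=1+D,\qquad D=\frac{\mu|1-\zeta^d|^2}{d(d+n)}=\frac{\mu d}{d+n}\,t\psi.
\]
Apart from finitely many $\theta$, we have $0<D<\mu t$. Set $q=2x-u$, $e=\zeta^{-d}b$ and $\rho=1+2\xi$, so that $|\rho|^2=1+\mu t$. By \eqref{rel},
\[
x+c=u-e,\qquad x-c=q+e,\qquad y+a=q,\qquad y-a=\rho u,
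\]
and therefore
\[
4Q=-D|q|^2-(\mu t-D)|u|^2-4\sigma|e|^2+2\re\bigl[\bar e\bigl((\zeta^{-d}-M)q+(\zeta^{-d}\rho-M)u\bigr)\bigr].
\]
Here $(\mu t-D)|u|^2\ge\mu n\lambda^2|s|^2/(d+n)$. By \eqref{CS} and Lemma~\ref{l:crit}, it suffices to show
\begin{equation}\label{goal}
\Phi:=\frac{|\zeta^{-d}-M|^2}D+\frac{|\zeta^{-d}\rho-M|^2}{\mu t-D}\le\frac{(d+n)^2}\mu.
\end{equation}
Apply the identity $|w-M|^2=M|w-1|^2+(M-1)(M-|w|^2)$ to both numerators. This gives
\begin{equation}\label{Phi}
\Phi=\frac{d+n}\mu\,(1+D)\Bigl(d+\frac G{n+d(1-\psi)}\Bigr),\qquad G=\frac{|1-\zeta^{-d}\rho|^2}t.
\end{equation}

We first show $G\le n^2$. With $S=\sin(\tau\theta/2)/\sin(\theta/2)$ and $\chi=d\theta/2$,
\[
G=\Bigl|\sum_{j=0}^{\tau-1}\zeta^{-j}-\nu\zeta^{-\tau}\Bigr|^2=|S-\nu e^{-i\chi}|^2.
\]
If $\chi\ge\pi$, then $|S|\le\pi/\theta\le d/2$, so $\sqrt G\le d/2+\nu\le n$. If $\chi<\pi$, then $0<S\le\tau$. Since $1-\cos(\alpha\chi)\ge\alpha^2(1-\cos\chi)$ for $|\alpha|\le1$,
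\[
\tau-S=\sum_{j=0}^{\tau-1}\Bigl(1-\cos\frac{(2j-\tau+1)\chi}d\Bigr)\ge\frac{\tau(\tau-1)}{3d}(1-\cos\chi)\ge\frac\tau4(1-\cos\chi).
\]
Also $\tau+S-2\nu\ge5S/3$ by \eqref{hyp}. Hence
\[
n^2-G=(\tau-S)(\tau+S-2\nu)-2\nu S(1-\cos\chi)\ge\Bigl(\frac{5\tau}{12}-2\nu\Bigr)S(1-\cos\chi)\ge0.
\]

Next we bound $D$. From $\sqrt{F_d}\le\sqrt{F_j}+\sqrt{F_{d-j}}$ and the Cauchy--Schwarz inequality, $(d-j)F_j+jF_{d-j}\ge j(d-j)F_d/d$. Summing over $j$ gives
\[
d^2-F_d=\sum_{0\le j<j'<d}|\zeta^j-\zeta^{j'}|^2=t\sum_{j=1}^{d-1}(d-j)F_j\ge\frac{d^2-1}{12}\,tF_d.
\]
Thus $t\psi\le12(1-\psi)/(d^2-1)$, and \eqref{hyp} yields $D\le X:=nd(1-\psi)/(d+n)^2$. On the other hand,
\[
d+\frac{n^2}{n+d(1-\psi)}=d+n-\frac{nd(1-\psi)}{n+d(1-\psi)}\le(d+n)(1-X).
\]
As $(1+X)(1-X)\le1$, \eqref{Phi} implies \eqref{goal}.

2: The upper bound follows from Part 1 and $\Gv\le\Gm$. If $L<2(2-\lambda)/\lambda^2$ and $\tau$ is large, then \eqref{var} holds for all $\ell\le L/\tau^2$. This gives the lower bound.
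\end{proof}

In the convex case nonsymmetric multipliers are available. They improve the constant by the factor $\kappa_*/2$, and no further improvement is possible.

\begin{theorem}\label{t:cvx}
For each fixed $\lambda\in(0,2)$, with $\kappa_*$ as in \eqref{const},
\[
\lim_{\tau\to\infty}\tau^2\,\Gc(\lambda,\tau)=\kappa_*\frac{2-\lambda}{\lambda^2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{p:lines}. For the lower bound, fix $0<\delta<(2-\lambda)/\lambda^2$ and put $\varepsilon_0=(2-\lambda-\delta\lambda^2)/2>0$. We show that $\liminf d^2\Gc\ge\delta\kappa_*$.

\emph{Step 1: the multipliers.} Let
\[
P_A=1+\frac{\delta\lambda}2(1-\zeta^{-1}),\qquad P_C=P_A+\delta t.
\]
Both are multipliers whose only weights are $m_{\pm1}$, with $m_1+m_{-1}\le3\delta$. Put $q=3\delta/(1+3\delta)$ and $N=q/(1-q)^2$, so that
\[
\Pi:=\frac1{1+Nt}=\frac{1-q}{1+q}\sum_{j\in\mathbb Z}q^{|j|}\zeta^j.
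\]
Since $3\delta(1/q-1)=1$, all Fourier coefficients of $P_A\Pi$ and $P_C\Pi$ are nonnegative. With $\eta,\omega$ from \eqref{const}, define
\[
M=1+\frac{\omega d^2t}{1+Nt},\qquad M_A=MP_A,\qquad M_C=MP_C,\qquad M_B=1+\eta d(1-\zeta^{-1}).
\]
For $P\in\{P_A,P_C\}$ and $\Omega=\omega d^2/N$, we have $MP=(1+\Omega)P-\Omega P\Pi$. This function equals $1$ at $\theta=0$, and its nonconstant Fourier coefficients are nonpositive and summable. So $M_A,M_B,M_C$ are multipliers.

\emph{Step 2: the quadratic form.} By \eqref{rel},
\[
\overline{(u-x)}\,x+\bar ay=2i\im(\bar xs)-\Bigl(1-\frac\lambda2\Bigr)|s|^2-\frac{i\sin\theta}\lambda|u|^2.
\]
We also have $1-\zeta^{-1}=t/2+i\sin\theta$, $tu=-\lambda(t/2+i\sin\theta)s$ and $\sin^2\theta\,|u|^2=\lambda^2(1-t/4)|s|^2$. Multiply the display by $P_A$, add $\delta t\,\overline{(u-x)}\,x$, and take real parts. The terms in $\im(\bar xs)$ cancel, and with $p=x+\lambda s/4$ we obtain
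\[
\re\bigl[P_C\overline{(u-x)}\,x+P_A\bar ay\bigr]=-\delta t|p|^2-\Bigl(\varepsilon_0+\frac{\delta\lambda(4-\lambda)t}{16}\Bigr)|s|^2.
\]
Consequently
\[
Q\le-M\delta t|p|^2-M\varepsilon_0|s|^2-\sigma(\re M_B)|b|^2+\re[\bar b(E_1p+E_2s)],
\]
where $E_1=M_B-MP_C\zeta^d$ and $E_2=(1-\frac\lambda4)M_B+\frac\lambda4MP_C\zeta^d$. Since $M\ge1$ and $\re M_B\ge1$, \eqref{CS} gives \eqref{FDI} as soon as
\begin{equation}\label{Sig}
4\sigma>\Sigma_d:=\sup_{0<\theta\le\pi}\frac1{M\re M_B}\Bigl(\frac{|E_1|^2}{\delta t}+\frac{|E_2|^2}{\varepsilon_0}\Bigr).
\end{equation}

\emph{Step 3: large delays.} We have
\[
M\le1+\omega d^2t,\qquad|M_B|^2=1+\eta d(1+\eta d)t,\qquad\re M_B=1+\eta dt/2.
\]
Thus $(M+|M_B|^2)/\re M_B=O(d)$, uniformly in $\theta$, and the term with $E_2$ in \eqref{Sig} is $O(d)$. As $|P_C-1|^2=O(t)$, we also have $|M(P_C-1)|^2/(tM\re M_B)=O(d)$. The triangle inequality therefore gives
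\[
\frac{\sqrt{\delta\Sigma_d}}d\le\sup_\theta\sqrt{R_d(\theta)}+O(d^{-1/2}),\qquad R_d(\theta):=\frac{|M_B-M\zeta^d|^2}{Md^2t}.
\]
Put $\varphi=d\theta$. Uniformly for $0<\varphi\le10$,
\[
\frac{d^2t}{\varphi^2}\to1,\qquad\frac{M_B-1}\varphi\to i\eta,\qquad\frac{M-1}\varphi\to\omega\varphi.
\]
Since $\zeta^d=e^{i\varphi}$, it follows that $R_d(\varphi/d)\to R(\varphi)$ uniformly on this range, and $R\le4/\kappa_*$ by Lemma~\ref{l:trig}. For $\varphi>10$ we have $d^2t\ge400/\pi^2$, so for large $d$,
\[
R_d\le\frac{2(|M_B|^2+M)}{d^2t}\le\frac{\pi^2}{100}+2\Bigl(\eta^2+\frac\eta d+\omega\Bigr)<\frac12<\frac4{\kappa_*}.
\]
Hence $\limsup\Sigma_d/d^2\le4/(\delta\kappa_*)$. By \eqref{Sig} and Lemma~\ref{l:crit}, $\Gc\ge4/\Sigma_d$. Letting $\delta\uparrow(2-\lambda)/\lambda^2$ finishes the proof.
\end{proof}

\section{Test problems}\label{s4}
The two problems below are solved in closed form and do not rely on Section~\ref{s3}. We keep the notation $\xi=(\zeta-1)/\lambda$, now also for $|\zeta|\ne1$.

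\subsection{Scaled rotations}
\begin{proposition}\label{p:rot}
If $\ell(\lambda d-1)^2>2(2-\lambda)$, then Algorithm~\ref{A} with $\tau_k\equiv\tau$ has an unbounded trajectory on a linear problem in $\mathbb R^2$ with $A=0$.
\end{proposition}
\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$, take $\gamma=1$, and let $B$ and $C$ be multiplication by complex numbers $b$ and $c$. The sequences $z^{k-1}=\zeta^k$, $x^k=(1+\xi)\zeta^k$, $y^k=(1+2\xi)\zeta^k$ form a trajectory if
\begin{equation}\label{cc}
c=-\frac\xi{1+\xi}-b\,\frac{(1+2\xi)\zeta^{-d}}{1+\xi}.
\end{equation}
Let $\zeta=e^{i\theta}$, $L=d-1/\lambda\ne0$ and $b=\ell L\theta/(L\theta+2i)$. Then $\re(1/b)=\sigma$, so $B$ is $\sigma$-cocoercive. As $\theta\downarrow0$,
\[
\re\frac\xi{1+\xi}=\frac{2-\lambda}{2\lambda^2}\theta^2+O(\theta^3),\qquad
\frac{(1+2\xi)\zeta^{-d}}{1+\xi}=1-iL\theta+O(\theta^2),
\]
and $b=-i\ell L\theta/2+\ell L^2\theta^2/4+O(\theta^3)$. Therefore
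\[
\re c=\Bigl(\frac{\ell L^2}4-\frac{2-\lambda}{2\lambda^2}\Bigr)\theta^2+O(\theta^3)>0
\]
for small $\theta$. Fix such a $\theta$ and its $b$, move $\zeta$ slightly outside the unit circle, and define $c$ by \eqref{cc}. We still have $\re c>0$, so $C$ is maximal monotone, and $x^k$ is unbounded.
\end{proof}

\subsection{A quadratic function on two lines}
Let $\mathbf e_C,\mathbf e_A$ be unit vectors in $\mathbb R^2$ at an angle $\vartheta\in(0,\pi/2)$. Let $f$ and $g$ be the indicator functions of the lines that they span, and let $h=\|\cdot\|^2/(2\beta)$. The only solution is $0$.

\begin{proposition}\label{p:lines}
Let $\tau_k\equiv\tau$. In each of the following cases, Algorithm~\ref{A} fails to converge on this problem for a suitable angle $\vartheta$.

{\rm 1.} $\ell=\dfrac{(2-\lambda)t_d}{\lambda^2+(3-2\lambda)t_d}$, where $t_d=4\sin^2\dfrac\pi{2d}$.

{\rm 2.} $\ell=L/d^2$, where $\lambda$ and $L>\kappa_*(2-\lambda)/\lambda^2$ are fixed and $d$ is sufficiently large.
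\end{proposition}
\begin{proof}
The iteration is real linear, so the real and imaginary parts of a complex trajectory are trajectories. For $|\zeta|\ge1$, $\zeta\ne1$, try
\[
x^k=\zeta^kX\mathbf e_C,\qquad y^k=\zeta^kY\mathbf e_A,\qquad z^{k-1}=\zeta^k(Y\mathbf e_A-X\mathbf e_C)/\xi.
\]
The update of $z$ holds identically, and the two projections become
\[
(1+\xi)X=\cos\vartheta\,(1-\ell\xi\zeta^{-d})Y,\qquad(1+\xi)Y=\cos\vartheta\,(1+2\xi)X.
\]
Note that $1+\xi\ne0$. There is a solution with $X\ne0$ exactly when
\begin{equation}\label{Psi}
\tan^2\vartheta=\Psi(\zeta):=-\frac{\xi\bigl(\xi+\ell(1+2\xi)\zeta^{-d}\bigr)}{(1+\xi)^2}.
\end{equation}
It thus suffices to find $|\zeta|\ge1$ with $\Psi(\zeta)$ real and positive.

1: Take $\zeta=e^{i\pi/d}$ and $w=\xi/(1+\xi)$, so that $\Psi=\ell w-(1-\ell)w^2$. We have
\[
0<2\re w=\frac{(2-\lambda)t_d}{\lambda^2+(1-\lambda)t_d}=\frac\ell{1-\ell}.
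\]
Hence $0<\ell<1$ and $\Psi=(1-\ell)|w|^2>0$. The resulting trajectory has period $2d$.

2: Take $\zeta=(1+\varrho/d^2)e^{i\varphi_*/d}$. Then $\lambda\xi=i\varphi_*/d+(\varrho-\varphi_*^2/2)/d^2+O(d^{-3})$, and
\[
\Psi=\frac{\varphi_*^2}{\lambda^2d^2}\Bigl[1-\frac i{\varphi_*d}\Bigl(2\varrho+\frac{2-\lambda}\lambda\varphi_*^2+\lambda Le^{-i\varphi_*}\Bigr)+O(d^{-2})\Bigr]
\]
uniformly for $0\le\varrho\le\lambda L$. The real part of the expression in round brackets is negative at $\varrho=0$, by the choice of $L$, and positive at $\varrho=\lambda L$. So for large $d$, $\im\Psi$ changes sign on this interval while $\re\Psi>0$. The intermediate value theorem gives $|\zeta|>1$ with $\Psi(\zeta)>0$.
\end{proof}

\begin{remark}
1. For $\lambda=1$, the cycle in Part 1 occurs at $\ell=t_d/(1+t_d)<\pi^2/(\tau+1)^2$. For $\tau\ge3$ this value lies in the range $\ell<2/5$ that \cite{WXC} establishes without delay. For $\tau\ge19$ it lies in the range where delayed RFB and FRB converge on every convex problem.

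2. The increment $z^{k+1}-z^k$ belongs to $-\lambda\gamma(Ay^{k+1}+By^{k-\tau_k}+Cx^{k+1})$, so $\lambda\gamma$ is the effective stepsize. With $r=\sqrt{t_d}\le2$,
\[
\lambda^2+(3-2\lambda)r^2-\lambda(2-\lambda)r=(1+r)(\lambda-r)^2+r^2(2-r)\ge0.
\]
Part 1 therefore gives $\lambda\Gc\le r\le\pi/d$. Together with Theorem~\ref{t:var}, for $\tau\ge1$,
\[
\frac1{4(\tau+1)}\le\sup_\lambda\lambda\Gv(\lambda,\tau)\le\sup_\lambda\lambda\Gc(\lambda,\tau)\le\frac\pi{\tau+1}.
\]
The choice $\lambda=1/(\tau+1)$, $\gamma=\beta/4$ is thus optimal in this sense up to an absolute constant.

3. Passing to the Davis--Yin method does not avoid the resonance. With $x^{k+1}=J_{\gamma C}z^k$ and $y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k-\gamma Bx^{k-\tau})$, the same calculation gives \eqref{Psi} without the factor $1+2\xi$. The expansion in Part 2, and hence its conclusion, are unchanged.
\end{remark}

\section{Discussions and conclusions}\label{s5}
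At a fixed relaxation, delaying the forward step of \eqref{WXC} costs the square of the delay in the stepsize. For monotone inclusions this cost is already present with two operators. For convex minimization it appears only when both resolvents are present, and a quadratic function on two lines is asymptotically the worst problem. Reducing $\lambda$ rather than $\gamma$ restores an effective stepsize of order $\beta/\tau$.

Our results have three limits. The exact formula is proved only for $\lambda\tau\ge12$, a bound we have not optimized. We do not decide convergence at the threshold itself. The constant $\kappa_*$ is asymptotic and concerns a constant delay. For convex problems with variable delays, our bounds place the corresponding constant between $2$ and $\kappa_*$. What is its value? And can an extrapolation of several old values of $B$ suppress the resonance without reducing $\lambda$?

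\begin{thebibliography}{99}\small
\bibitem{ASS} Y. Arjevani, O. Shamir, and N. Srebro, \emph{A tight convergence analysis for stochastic gradient descent with delayed updates}, in Algorithmic Learning Theory, 2020.
\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, \emph{The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle}, J. Approx. Theory, 185 (2014).
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}, Prentice Hall, 1989.
\bibitem{CV} V. Cevher and B. C. V\~u, \emph{A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators}, Set-Valued Var. Anal., 29 (2021).
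\bibitem{CE} P. L. Combettes and J. Eckstein, \emph{Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions}, Math. Program., 168 (2018).
\bibitem{DY} D. Davis and W. Yin, \emph{A three-operator splitting scheme and its optimization applications}, Set-Valued Var. Anal., 25 (2017).
\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson, \emph{Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees}, J. Mach. Learn. Res., 24 (2023).
\bibitem{DREAM} M. G\"urb\"uzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, \emph{DREAM: Delay-resistant acceleration with momentum}, arXiv:2610.37444, 2026.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016).
\bibitem{MT} Y. Malitsky and M. K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim., 30 (2020).
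\bibitem{MR} A. Megretski and A. Rantzer, \emph{System analysis via integral quadratic constraints}, IEEE Trans. Automat. Control, 42 (1997).
\bibitem{Mo} J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France, 93 (1965).
\bibitem{ARock} Z. Peng, Y. Xu, M. Yan, and W. Yin, \emph{ARock: an algorithmic framework for asynchronous parallel coordinate updates}, SIAM J. Sci. Comput., 38 (2016).
\bibitem{RT} J. Rieger and M. K. Tam, \emph{Backward-forward-reflected-backward splitting for three operator monotone inclusions}, Appl. Math. Comput., 381 (2020).
\bibitem{RV} E. K. Ryu and B. C. V\~u, \emph{Finding the forward-Douglas--Rachford-forward method}, J. Optim. Theory Appl., 184 (2020).
\bibitem{Sh} Y. Shehu, \emph{The sharp step-size constant for one-call reflection splittings on monotone inclusions}, arXiv:2609.18373, 2026.
\bibitem{WXC} M. Wang, Z. Xia, and X. Cai, \emph{A new three-operator splitting method for the monotone inclusion problem}, arXiv:2509.22032, 2025.
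\bibitem{WB} J. C. Willems and R. W. Brockett, \emph{Some new rearrangement inequalities having application in stability analysis}, IEEE Trans. Automat. Control, 13 (1968).
\bibitem{ZF} G. Zames and P. L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control, 6 (1968).
\end{thebibliography}
\end{document}
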